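\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\aU}{\widetilde{\alpha}_U}
\newcommand{\eA}{{\mathcal A}}
\newcommand{\eL}{{\mathcal L}}
\newcommand{\eH}{{\mathcal H}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Feng--Severini bound]{A short proof of the Feng--Severini bound for channels from pseudocyclic schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a quantum channel with commuting normal Kraus operators, whose joint eigenspaces are one line and $d\geq1$ spaces of dimension $t\geq2$. Pseudocyclic association schemes give such channels. Feng and Severini proved that the unitary entanglement-assisted independence number is at least $t^2d$, while the independence number is $1+td$. In this note we derive their bound from one explicit formula for the code and one geometric sum. By a separate argument, we show that $t^2d$ is the exact value when the channel comes from a commutative pseudocyclic scheme with $t\geq 2$.
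\end{abstract}

\maketitle

\section{Introduction}

Shared entanglement can increase the number of messages that one use of a quantum channel carries without error; dense coding is the basic example \cite{BW92}. Without entanglement, this number is the independence number $\alpha$ studied by Beigi and Shor \cite{BS07}. With entanglement and unitary encodings, it is the parameter $\aU$ of Duan, Severini and Winter \cite{DSW13}. Feng and Severini \cite{FS13} compared the two for channels with commuting normal Kraus operators and joint eigenspaces of dimensions $1,t,\ldots,t$, where $t\geq2$ occurs $d$ times. Their main theorem says that $\aU\geq t^2d$, whereas $\alpha=1+td$. Their proof, the only one we have found in the literature, uses two bases to turn the zero-error condition into a system of trace equations for the blocks of rectangular matrices. It solves the system with a lemma on orthogonal bases of unitary matrices, and recovers the encodings by completing the solutions to unitary matrices.

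We give a proof that needs no block matrices, no auxiliary lemma and no completion. The idea is to place the basis vectors of the $d$ large eigenspaces around a single cycle of length $td$, taking the eigenspaces in turn. Each eigenspace is then a residue class modulo $d$, so every rotation of the cycle carries eigenspaces to eigenspaces. A shift-and-phase code started on one eigenspace therefore sees each Kraus operator as a scalar, and checking the code comes down to summing the powers of a root of unity. Shift-and-phase codes are well known for the \emph{noiseless} channel \cite{BW92,MOR05}, and the one we use is that of Wu, Cohen, Sun and Griffiths \cite[Section IV A]{WCSG06}. Our contribution is the interleaved placement, which lets that code pass through the noisy channel. We also show that the code is optimal for commutative pseudocyclic schemes with $t\geq2$, which answers the second open problem of \cite{FS13}.

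Sections 2 and 3 fix the setting and compute $\alpha$. The proof of the bound is in Section 4. Optimality is treated in Section 5, on which nothing earlier depends.

\section{Schemes and their channels}

\subsection{Association schemes}
Let $\eA=\{A_0,\ldots,A_d\}$ be a set of nonzero $(0,1)$-matrices of size $D\times D$, with $A_0=I$, whose sum is the all-ones matrix $J$. We call $\eA$ a \emph{commutative association scheme} with $d$ classes if it is closed under transposition and its complex span is a commutative algebra. This \emph{Bose--Mesner algebra} has a basis of mutually orthogonal projections $E_0=J/D,E_1,\ldots,E_d$ with sum $I$; see \cite{BI84}. When $E_1,\ldots,E_d$ have a common rank $t$, the scheme is \emph{pseudocyclic} with multiplicity $t$.

The standard examples are the cyclotomic schemes. Here $q\equiv1\pmod d$ is a prime power, $C_1,\ldots,C_d$ are the cosets of the subgroup of index $d$ in $\F_q^*$, and $A_i$ records the pairs $(x,y)$ with $x-y\in C_i$. They have $D=q$ and $t=(q-1)/d$.

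\subsection{Non-commutative graphs}
Let $\eH$ be a Hilbert space of finite dimension $D$. We equip the space $\eL(\eH)$ of operators with the inner product $\langle X,Y\rangle=\tr(XY^\dag)$ and the corresponding norm. A \emph{quantum channel} on $\eH$ is a map $\rho\mapsto\sum_iF_i\rho F_i^\dag$, where the \emph{Kraus operators} $F_i$ satisfy $\sum_iF_i^\dag F_i=I$. Its \emph{non-commutative graph} is $S=\spn\{F_i^\dag F_j:i,j\}$. Since $S=S^\dag$, we have $X\in S^\perp$ exactly when $\tr(MX)=0$ for all $M\in S$.

\begin{definition}
The \emph{independence number} $\alpha(S)$ is the largest size of an orthonormal family $\{|\phi_m\rangle\}$ with $\langle\phi_{m'}|M|\phi_m\rangle=0$ for all $M\in S$ and $m\neq m'$.
\end{definition}

\subsection{The channel of a scheme}
Following \cite{FS13}, we use the matrices of a commutative scheme $\eA$ as Kraus operators. To make the map trace preserving, we normalize them to $F_i=A_iG^{-1/2}$, where $G=\sum_iA_i^\dag A_i\geq I$. As $G^{-1/2}$ is an invertible element of the Bose--Mesner algebra, the $F_i$ span that algebra. Thus they are commuting normal matrices, their joint eigenspaces are the images of the $E_k$, and the non-commutative graph is
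\[
S_\eA=\spn\{E_0,\ldots,E_d\}.
\]

\section{Commuting Kraus operators}

We work in the same generality as \cite{FS13}.

\medskip
\noindent{\bf Hypothesis:} The Kraus operators are normal operators on the finite dimensional space $\eH$, and they commute with each other.
\medskip

By the spectral theorem, $\eH$ is then the orthogonal sum of the joint eigenspaces $W_0,\ldots,W_d$ of the $F_i$. Write $E_k$ for the projection onto $W_k$, and $n_k=\dim W_k$. Each $F_i$ and each $F_i^\dag$ is a linear combination of the $E_k$. Hence \emph{every $M\in S$ acts as a scalar on each $W_k$}. This is the only property of the channel that the lower bound uses.

In particular, an orthonormal basis of joint eigenvectors diagonalizes every $M\in S$, so it is independent. No orthonormal family is larger, and therefore
\begin{equation}\label{eq:alpha}
\alpha(S)=D.
\end{equation}

\section{The entanglement-assisted lower bound}

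The following parameter is defined in \cite[Section III]{DSW13}.

\begin{definition}\label{def:aU}
A \emph{unitary code} of size $N$ for $S$ consists of a density operator $\rho$ and unitaries $U_1,\ldots,U_N$ on $\eH$ such that
\[
\tr(MU_m\rho U_{m'}^\dag)=0\qquad\text{for all }M\in S\text{ and }m\neq m'.
\]
The \emph{unitary entanglement-assisted independence number} $\aU(S)$ is the largest size of a unitary code.
\end{definition}

\begin{thm}[Feng and Severini \cite{FS13}]\label{thm:main}
Assume the Hypothesis, with $d\geq1$, $n_0=1$ and $n_1=\cdots=n_d=t\geq2$. Then
\[
\aU(S)\geq t^2d>1+td=\alpha(S).
\]
\end{thm}

\begin{proof}
Choose orthonormal bases of $W_1,\ldots,W_d$, and label their vectors $|x\rangle$, $x\in\Z_{td}$, so that $|x\rangle\in W_k$ when $x\equiv k\pmod d$. Let $\omega$ be a primitive $td$-th root of unity. For $a\in\Z_{td}$ and $0\leq b<t$, put
\[
\rho=\frac1t\sum_{j=0}^{t-1}|jd\rangle\langle jd|,
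\qquad
U_{a,b}|x\rangle=\omega^{bx}|a+x\rangle,
\]
and let $U_{a,b}$ be the identity on $W_0$. These $t^2d$ operators permute an orthonormal basis up to phases, so they are unitary.

Let $M\in S$. For fixed $a$, the vectors $|a+jd\rangle$ all lie in one $W_k$, on which $M$ is a scalar $\mu$. Since $\omega^d$ is a primitive $t$-th root of unity,
\[
\tr(MU_{a,b}\,\rho\,U_{a',b'}^\dag)
=\frac{\mu}{t}\sum_{j=0}^{t-1}\omega^{(b-b')jd}\langle a'+jd\,|\,a+jd\rangle
=\mu\,\delta_{a,a'}\,\delta_{b,b'}.
\]
Hence $\aU(S)\geq t^2d$. Finally, $\alpha(S)=1+td$ by \eqref{eq:alpha}, and $t^2d\geq2td>1+td$.
\end{proof}

\noindent{\bf Remark:} The bound can be written as $\aU(S)\geq(\alpha(S)-1)^2/d$. For fixed $d$ there are infinitely many prime powers $q\equiv1\pmod d$, for instance among the powers of any prime not dividing $d$. The cyclotomic schemes thus give the quadratic separation of \cite{FS13}.

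\section{The exact value for pseudocyclic schemes}

When $S$ contains every $E_k$, one has $\aU(S)\leq\sum_kn_k^2$. This inequality is not new: by the direct sum formula of Fukuda and Wolf \cite{FW07}, the logarithm of its right side is the entanglement-assisted capacity of the channel $\rho\mapsto\sum_kE_k\rho E_k$. For a pseudocyclic scheme it leaves two candidates, $t^2d$ and $t^2d+1$. We prove the inequality directly, because we need its case of equality, and then exclude the larger value by a congruence. A divisibility obstruction of a similar kind appears for noiseless channels in \cite[Section IV C]{WCSG06}.

\begin{thm}\label{thm:exact}
Let $\eA$ be a commutative pseudocyclic scheme with $d\geq1$ classes and multiplicity $t\geq2$. Then $\aU(S_\eA)=t^2d$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to show that every unitary code $\rho,U_1,\ldots,U_N$ has $N\leq t^2d$. Set
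\[
P_{m,k}=U_m^\dag E_kU_m,\qquad
Y_{m,k}=E_kU_m\sqrt\rho,\qquad
p_{m,k}=\|Y_{m,k}\|^2=\tr(P_{m,k}\rho).
\]
For fixed $m$, the $P_{m,k}$ are mutually orthogonal projections of ranks $n_k$ with sum $I$, so $\sum_kp_{m,k}=1$. For fixed $k$, the $Y_{m,k}$ are pairwise orthogonal, because $E_k\in S_\eA$.

Fix $k$. As $p_{m,k}=\langle P_{m,k}\rho,P_{m,k}\rangle$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
p_{m,k}^2\leq n_k\|P_{m,k}\rho\|^2,
\end{equation}
with equality only if $P_{m,k}\rho$ is a scalar multiple of $P_{m,k}$. Next, let $T$ run over the operators $|v\rangle\langle u|\sqrt\rho$, with $v$ in an orthonormal basis of $W_k$ and $u$ in an orthonormal basis of $\eH$. We have $\|T\|^2=\langle u|\rho|u\rangle$ and $\langle Y_{m,k},T\rangle=\langle v|E_kU_m\rho|u\rangle$, whence
\[
\sum_T\|T\|^2=n_k,
\qquad
\sum_T|\langle Y_{m,k},T\rangle|^2=\|E_kU_m\rho\|^2=\|P_{m,k}\rho\|^2.
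\]
Apply Bessel's inequality to each $T$ and the orthonormal family of the $Y_{m,k}/\sqrt{p_{m,k}}$ with $p_{m,k}>0$, and sum over $T$. Together with \eqref{eq:cs}, this yields
\begin{equation}\label{eq:block}
\sum_mp_{m,k}\leq n_k\sum_{m:\,p_{m,k}>0}\frac{\|P_{m,k}\rho\|^2}{p_{m,k}}\leq n_k^2.
\end{equation}
Summing over $k$, we obtain $N\leq\sum_kn_k^2=1+t^2d$.

Suppose that $N=1+t^2d$. Then equality holds throughout \eqref{eq:block} for every $k$, and hence in \eqref{eq:cs} whenever $p_{m,k}>0$. For these pairs $(m,k)$, taking traces to identify the scalar gives $P_{m,k}\rho=(p_{m,k}/n_k)P_{m,k}$. The same identity holds when $p_{m,k}=0$, since then $P_{m,k}\rho=U_m^\dag Y_{m,k}\sqrt\rho=0$. Consequently
\[
\rho=\sum_{k=0}^d\frac{p_{m,k}}{n_k}P_{m,k}\qquad\text{for every }m.
\]
It follows that $\rank\rho\equiv1\pmod t$ if $p_{m,0}>0$, and $\rank\rho\equiv0\pmod t$ if $p_{m,0}=0$. The first case occurs for some $m$, because $\sum_mp_{m,0}=n_0^2=1$. Since $t\geq2$, it occurs for all $m$. So the $Y_{m,0}$ are $N$ nonzero orthogonal elements of the $D$-dimensional space $E_0\eL(\eH)$. This is impossible, as $D=1+td<N$.
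\end{proof}

\noindent{\bf Remark:} For commutative pseudocyclic schemes with a fixed number $d$ of classes, we get $\aU(S_\eA)/D^2\to1/d$ as $D\to\infty$. The second problem in \cite[Section 6]{FS13} asks for the asymptotic behaviour of this ratio.

\medskip
\noindent{\bf Remark:} The assumptions of Theorem \ref{thm:main} alone do not force equality. A single unitary Kraus operator with eigenvalue multiplicities $1,t,\ldots,t$ satisfies them, but then $S=\C I$, and ordinary dense coding sends $D^2$ messages.

\section{Open problems}

Two questions are left unanswered here.

\begin{enumerate}
\item For a commutative scheme, $\aU(S_\eA)$ depends only on the multiplicities $n_0,\ldots,n_d$. Is there a closed formula for it? For which multiplicities does it equal $\sum_kn_k^2$?

\item Among the channels of Theorem \ref{thm:main} for which $S$ is a proper subspace of $\spn\{E_0,\ldots,E_d\}$, which ones have $\aU(S)=t^2d$?
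\end{enumerate}

\begin{thebibliography}{9}

\bibitem{BI84}
E. Bannai and T. Ito, \emph{Algebraic Combinatorics I: Association Schemes}, Benjamin/Cummings, 1984.

\bibitem{BS07}
S. Beigi and P. W. Shor, On the complexity of computing zero-error and Holevo capacity of quantum channels, arXiv:0709.2090.

\bibitem{BW92}
C. H. Bennett and S. J. Wiesner, Communication via one- and two-particle operators on Einstein--Podolsky--Rosen states, \emph{Phys. Rev. Lett.} \textbf{69} (1992), 2881--2884.

\bibitem{DSW13}
R. Duan, S. Severini and A. Winter, Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number, \emph{IEEE Trans. Inform. Theory} \textbf{59} (2013), 1164--1174; arXiv:1002.2514.

\bibitem{FS13}
T. Feng and S. Severini, Quantum channels from association schemes, arXiv:1301.1166.

\bibitem{FW07}
M. Fukuda and M. M. Wolf, Simplifying additivity problems using direct sum constructions, \emph{J. Math. Phys.} \textbf{48} (2007), 072101; arXiv:0704.1092.

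\bibitem{MOR05}
S. Mozes, J. Oppenheim and B. Reznik, Deterministic dense coding with partially entangled states, \emph{Phys. Rev. A} \textbf{71} (2005), 012311; arXiv:quant-ph/0403189.

\bibitem{WCSG06}
S. Wu, S. M. Cohen, Y. Sun and R. B. Griffiths, Deterministic and unambiguous dense coding, \emph{Phys. Rev. A} \textbf{73} (2006), 042311; arXiv:quant-ph/0512169.

\end{thebibliography}

\end{document}
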